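\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\mre}{\mathrm{e}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\inner}[2]{\left\langle #1,\,#2 \right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Proximal gradient and Douglas-Rachford flows:\\
exponential stability via one three-point estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum of a smooth strongly convex function and a nonsmooth convex function can
be minimized by the proximal gradient flow or by the Douglas-Rachford splitting
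dynamics. Hassan-Moghaddam and Jovanovi\'c proved that both systems are globally
exponentially stable, with an explicit rate. Their proof, and a later proof by
contraction theory, rest on the sharp Lipschitz constant of the gradient step,
which is a form of the Baillon-Haddad theorem. We remove this ingredient. A
four-line computation applies the defining quadratic bounds of the smooth term to
the three sides of one triangle, and the resulting inequality gives the stability
of both systems. The hypotheses, the range of stepsizes, and the rate are those of
the original theorems.
\end{abstract}

\section{Introduction}

In control and estimation, sparsity and hard constraints are commonly imposed by
adding a nonsmooth convex penalty $g$ to a smooth cost $f$. The proximal gradient
method~\cite{becteb09} and Douglas-Rachford (DR) splitting~\cite{liomer79} suit
such problems because they access $g$ only through its proximal operator.

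Both methods have continuous-time counterparts. Projected gradient flows were
studied in~\cite{ant94,bol03}, their proximal versions
in~\cite{abbatt15,botcse15,gokdavbul24}, and DR dynamics in~\cite{csemaltam19}. For
an $m_f$-strongly convex $f$ with an $L_f$-Lipschitz gradient, Hassan-Moghaddam and
Jovanovi\'c~\cite[Theorems~2 and~6]{hasjov21} showed that the proximal gradient and
DR flows are globally exponentially stable for every stepsize $\mu \in (0,2/L_f)$.
The rate they obtain is $1-\sigma$, where
\begin{equation}
  \sigma \;:=\; \max\{ |1-\mu m_f|,\; |1-\mu L_f| \}.
  \label{eq.sigma}
\end{equation}

Their argument has two stages. The first shows that the gradient step
$I-\mu\nabla f$ is $\sigma$-Lipschitz, by quoting the cocoercivity inequality
of~\cite[Theorem~2.1.12]{nes04}. The second converts this bound into stability by
means of integral quadratic constraints. For the proximal gradient flow, Davydov et
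al.~\cite[Theorem~7(ii)]{davcengokrusbul23} replace the second stage by a one-sided
Lipschitz estimate, which gives the simplest earlier proof that we know. They quote
the first stage, and this is where the difficulty lies: at $\mu=2/(L_f+m_f)$, it is
the Baillon-Haddad theorem~\cite{baihad77} for $f-\frac{m_f}{2}\norm{\cdot}^2$. A
short proof of that theorem without second derivatives is due to Wachsmuth and
Wachsmuth~\cite{wacwac22}.

In this paper, we show that the first stage can be omitted. A flow is stable once a
single inner product is controlled, and we bound that inner product directly from
the definitions. Estimates over three points are standard for proximal
methods~\cite{cheteb93,becteb09}, and they replace cocoercivity in~\cite{buicom19}.
In the usual proximal gradient inequality~\cite[Lemma~2.3]{becteb09}, the three
points are the minimizer, the current point, and the next iterate. Our contribution
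is the choice of the third point: we dilate the next iterate about the minimizer by
the factor $1/\sigma$. The unwanted quadratic terms then cancel exactly. We are not
aware of an earlier use of this choice.

Section~\ref{sec.setup} collects the definitions. Section~\ref{sec.pg} contains the
three-point estimate and the proof of the main theorem, which concerns the proximal
gradient flow. Section~\ref{sec.dr} derives the DR theorem from the same estimate,
and Section~\ref{sec.conclusion} concludes.

\section{Problem formulation and background}
\label{sec.setup}

The problem of interest is
\begin{equation}
  \minimize_{x \in \bbR^n} \;\; f(x) + g(x),
  \label{eq.main}
\end{equation}
where $f:\bbR^n\to\bbR$ is differentiable and $g:\bbR^n\to\bbR\cup\{+\infty\}$ is
proper, closed, and convex. All norms are Euclidean.

\subsection{Proximal operator}

For $\mu>0$, the point
$p=\prox_{\mu g}(w):=\argmin_{\xi}\,\big(\mu g(\xi)+\frac12\norm{\xi-w}^2\big)$ is
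characterized by the inclusion $w-p\in\mu\,\partial g(p)$. If also
$\hat p=\prox_{\mu g}(\hat w)$, then adding the subgradient inequalities at $p$ and
$\hat p$ gives firm nonexpansiveness,
\begin{equation}
  \norm{p-\hat p}^2 \;\le\; \inner{w-\hat w}{p-\hat p}.
  \label{eq.firm}
\end{equation}
In particular, proximal operators are $1$-Lipschitz.

\subsection{Strong convexity and smoothness}

If $f$ is $m_f$-strongly convex and $\nabla f$ is $L_f$-Lipschitz, then, for all
$x$ and $y$,
\begin{equation}
  \frac{m_f}{2}\,\norm{y-x}^2
  \;\le\; f(y)-f(x)-\inner{\nabla f(x)}{y-x}
  \;\le\; \frac{L_f}{2}\,\norm{y-x}^2 .
  \label{eq.quad}
\end{equation}
The lower bound is the definition of strong convexity, and the upper bound follows
by integrating $\nabla f$ from $x$ to $y$. The gradient step $x-\mu\nabla f(x)$ is
the gradient of $h(x):=\frac12\norm{x}^2-\mu f(x)$. We denote the linearization
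error of $h$ by
\[
  D(y,x) \;:=\; h(y)-h(x)-\inner{\nabla h(x)}{y-x}.
\]
By~\eqref{eq.quad}, $2D(y,x)$ lies between $(1-\mu L_f)\norm{y-x}^2$ and
$(1-\mu m_f)\norm{y-x}^2$, so
\begin{equation}
  |D(y,x)| \;\le\; \frac{\sigma}{2}\,\norm{y-x}^2 .
  \label{eq.D}
\end{equation}
Passing to a symmetric bound of this kind is a known
device~\cite{wacwac22,berupagoudietay26}. We also use the three-point identity of
Chen and Teboulle~\cite{cheteb93},
\begin{equation}
  \inner{\nabla h(x)-\nabla h(\hat x)}{y-\hat x}
  \;=\; D(\hat x,x)+D(y,\hat x)-D(y,x),
  \label{eq.three}
\end{equation}
which holds because the values of $h$ on the right cancel.

\section{Exponential stability of the proximal gradient flow}
\label{sec.pg}

The proximal gradient flow for~\eqref{eq.main} is
\begin{equation}
  \dot x \;=\; -x+u(x),
  \qquad
  u(x) \;:=\; \prox_{\mu g}(x-\mu\nabla f(x)) \;=\; \prox_{\mu g}(\nabla h(x)).
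  \label{eq.pg}
\end{equation}
We work under the hypotheses of~\cite{hasjov21}.

\begin{assumption}
\label{as.main}
The function $f$ is $m_f$-strongly convex with an $L_f$-Lipschitz gradient, where
$0<m_f\le L_f$, and $g$ is proper, closed, and convex.
\end{assumption}

The function $f+g$ is then proper, closed, and strongly convex, so it has a unique
minimizer $x^\star$. The equation $u(x)=x$ is equivalent to the optimality condition
$-\nabla f(x)\in\partial g(x)$. Hence $x^\star$ is the only equilibrium point
of~\eqref{eq.pg}. Since $u$ is a composition of Lipschitz maps, solutions are unique
and exist for all $t\ge0$.

The following lemma is the only estimate on $u$ that the stability proofs require.

\begin{lemma}
\label{lem.key}
Under Assumption~\ref{as.main}, for all $x,\hat x\in\bbR^n$,
\begin{equation}
  \inner{u(x)-u(\hat x)}{x-\hat x}
  \;\le\; D(\hat x,x)+\frac{\sigma}{2}\,\norm{x-\hat x}^2
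  \;\le\; \sigma\,\norm{x-\hat x}^2 .
  \label{eq.key}
\end{equation}
\end{lemma}

\begin{proof}
The second inequality is~\eqref{eq.D}. If $\sigma=0$, then $h$ is affine, $u$ is
constant, and all three expressions vanish. Otherwise, put
\[
  v \;:=\; \frac{u(x)-u(\hat x)}{\sigma}, \qquad y \;:=\; \hat x+v .
\]
Applying~\eqref{eq.firm}, \eqref{eq.three}, and~\eqref{eq.D} in turn, we obtain
\begin{align*}
  \sigma\norm{v}^2
  &\;\le\; \inner{\nabla h(x)-\nabla h(\hat x)}{v} \\
  &\;=\; D(\hat x,x)+D(y,\hat x)-D(y,x) \\
  &\;\le\; D(\hat x,x)+\tfrac{\sigma}{2}\norm{v}^2
           +\tfrac{\sigma}{2}\norm{v-(x-\hat x)}^2 \\
  &\;=\; D(\hat x,x)+\sigma\norm{v}^2-\inner{\sigma v}{x-\hat x}
           +\tfrac{\sigma}{2}\norm{x-\hat x}^2 .
\end{align*}
Cancelling $\sigma\norm{v}^2$ gives the first inequality.
\end{proof}

We can now prove the main theorem, \cite[Theorem~2]{hasjov21}, with the largest rate
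allowed there and with prefactor one.

\begin{theorem}
\label{thm.pg}
Under Assumption~\ref{as.main}, if $\mu\in(0,2/L_f)$, then $\sigma<1$ and every
solution of~\eqref{eq.pg} satisfies
\[
  \norm{x(t)-x^\star} \;\le\; \mre^{-(1-\sigma)t}\,\norm{x(0)-x^\star},
  \qquad t\ge0,
\]
where the equilibrium point $x^\star$ is the minimizer of~\eqref{eq.main}.
\end{theorem}

\begin{proof}
Since $0<\mu m_f\le\mu L_f<2$, we have $\sigma<1$. Lemma~\ref{lem.key} with
$\hat x=x^\star=u(x^\star)$ gives
\[
  \ddt\norm{x-x^\star}^2
  \;=\; 2\inner{u(x)-x^\star}{x-x^\star}-2\norm{x-x^\star}^2
  \;\le\; -2(1-\sigma)\norm{x-x^\star}^2 .
\]
Thus $\mre^{2(1-\sigma)t}\norm{x(t)-x^\star}^2$ is nonincreasing.
\end{proof}

Taking for $\hat x$ a second solution of~\eqref{eq.pg} gives the same decay for the
distance between any two solutions, as in~\cite[Theorem~7(ii)]{davcengokrusbul23}.

\begin{remark}
The shortest complete proof that we can assemble from earlier work also starts
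from~\eqref{eq.firm} and~\eqref{eq.D}. It adds four instances of~\eqref{eq.D} at two
auxiliary points and uses the parallelogram law to prove that $\nabla h$ is
$\sigma$-Lipschitz~\cite[Lemma~2.1]{wacwac22}. (For twice differentiable $f$ this
can be read off the Hessian, but Assumption~\ref{as.main} does not provide one.) It
then transfers the bound to $u$ by~\eqref{eq.firm} and the Cauchy-Schwarz
inequality, and to the inner product in~\eqref{eq.key} by Cauchy-Schwarz
again~\cite{davcengokrusbul23}. We reach the same bound with one auxiliary point and
four inequalities in place of seven: \eqref{eq.firm} once, and~\eqref{eq.D} once on
each side of the triangle $\hat x,x,y$. In~\cite{berupagoudietay26}, proofs are
compared by the number of hypotheses invoked and the number of squares discarded.
With~\eqref{eq.firm} and~\eqref{eq.D} as the hypotheses, these counts fall from five
and two to four and zero.
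\end{remark}

\begin{remark}
The contraction property of $u$ is not implicit in our argument. The proof of
Theorem~\ref{thm.pg} uses the lower bound in~\eqref{eq.quad} only for pairs that
contain $x^\star$, a relaxation of the type studied in~\cite{necnesgli19}. It
therefore applies to problems for which $u$ is not a contraction. For example, let
$n=1$, $g=0$, and $f(0)=f'(0)=0$, with $f''=-1$ on $(9,10)$ and $f''=1$ outside
$[9,10]$. Then $f(x)\ge x^2/4$ and $xf'(x)-f(x)\ge x^2/4$, so the proof applies with
$x^\star=0$, $m_f=1/2$, and $L_f=1$. Yet $u$ has slope $1+\mu$ on $(9,10)$.
\end{remark}

\section{Exponential stability of the Douglas-Rachford dynamics}
\label{sec.dr}

With $R_{\mu f}:=2\,\prox_{\mu f}-I$ and $R_{\mu g}:=2\,\prox_{\mu g}-I$, the DR
splitting dynamics are
\begin{equation}
  \dot z \;=\; -z+R_{\mu g}(R_{\mu f}(z)).
  \label{eq.dr}
\end{equation}
As in~\cite{patstebem14,csemaltam19}, we pass to the variable $x:=\prox_{\mu f}(z)$,
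which is determined by
\begin{equation}
  z \;=\; x+\mu\nabla f(x) \;=\; 2x-\nabla h(x).
  \label{eq.zx}
\end{equation}
Then $R_{\mu f}(z)=\nabla h(x)$ and $R_{\mu g}(R_{\mu f}(z))=2u(x)-\nabla h(x)$, so
\eqref{eq.dr} becomes
\begin{equation}
  \dot z \;=\; 2\,(u(x)-x).
  \label{eq.shadow}
\end{equation}
The right-hand side is Lipschitz in $z$ and vanishes exactly when $x=x^\star$. Hence
solutions exist for all $t\ge0$, and the only equilibrium point is
$z^\star:=x^\star+\mu\nabla f(x^\star)$.

Equations~\eqref{eq.zx} and~\eqref{eq.shadow} have the form of mirror
descent~\cite{nemyud83}, so we use the Bregman distance of
$\frac12\norm{\cdot}^2+\mu f$ as a Lyapunov function; Bregman terms also appear in
the analysis of DR iterations in~\cite{nilakegis25}. Lemma~\ref{lem.key} then yields
\cite[Theorem~6]{hasjov21}, including the endpoint rate $1-\sigma$, without any
contraction estimate for the reflections.

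\begin{theorem}
\label{thm.dr}
Under Assumption~\ref{as.main}, if $\mu\in(0,2/L_f)$, then there is an absolute
constant $c$ such that every solution of~\eqref{eq.dr} satisfies
\[
  \norm{z(t)-z^\star} \;\le\; c\,\mre^{-(1-\sigma)t}\,\norm{z(0)-z^\star},
  \qquad t\ge0,
\]
and $\prox_{\mu f}(z^\star)$ is the minimizer of~\eqref{eq.main}.
\end{theorem}

\begin{proof}
The last assertion follows from~\eqref{eq.zx}. Let $e:=x-x^\star$ and
$V:=\norm{e}^2-D(x^\star,x)$. We have
\begin{equation}
  \tfrac12\norm{e}^2 \;\le\; V \;\le\; \tfrac32\norm{e}^2,
  \qquad
  \norm{e} \;\le\; \norm{z-z^\star} \;\le\; 3\norm{e}.
  \label{eq.equiv}
\end{equation}
The first pair of bounds follows from~\eqref{eq.D} and $\sigma<1$. The second holds
because $\prox_{\mu f}$ is $1$-Lipschitz and its inverse~\eqref{eq.zx} is
$(1+\mu L_f)$-Lipschitz.

Along a solution, $x$, $\nabla h(x)=2x-z$, and $V$ are locally Lipschitz in $t$.
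Differentiating $D(x^\star,x)=h(x^\star)-h(x)+\inner{\nabla h(x)}{e}$ gives
$\ddt D(x^\star,x)=\inner{2\dot x-\dot z}{e}$ for almost every $t$. Therefore,
by~\eqref{eq.shadow} and the first inequality in~\eqref{eq.key},
\[
  \dot V \;=\; \inner{\dot z}{e}
  \;=\; 2\inner{u(x)-x^\star}{e}-2\norm{e}^2
  \;\le\; -2V+\sigma\norm{e}^2
  \;\le\; -2(1-\sigma)V
\]
almost everywhere. Thus $V(t)\le\mre^{-2(1-\sigma)t}\,V(0)$, and~\eqref{eq.equiv}
gives the claim with $c=3\sqrt3$.
\end{proof}

\begin{remark}
The statement in~\cite{hasjov21} leaves $c$ unspecified, but the contraction
estimates proved there imply that $c=1$ is admissible. Appendix~\ref{sec.c1}
recovers this value from the same three bounds, with a different third point.
\end{remark}

\section{Concluding remarks}
\label{sec.conclusion}

We have derived the two exponential stability theorems of~\cite{hasjov21} from one
inequality, whose proof uses only monotonicity of the subdifferential and the
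quadratic bounds~\eqref{eq.quad}. Integral quadratic constraints, cocoercivity of
$\nabla f$, second derivatives, and a case distinction between small and large
stepsizes are all unnecessary. The separate result of~\cite{hasjov21} on the decay
of the forward-backward envelope under a Polyak-{\L}ojasiewicz condition is
independent of these theorems, and we have not revisited it.

\appendix

\section{Unit prefactor for the DR dynamics}
\label{sec.c1}

We show that Theorem~\ref{thm.dr} holds with $c=1$. Let
$b:=\nabla h(x)-\nabla h(x^\star)$ and $s:=z-z^\star=2e-b$. For any $v\in\bbR^n$,
\eqref{eq.three} and~\eqref{eq.D} with $\hat x=x^\star$ and $y=x^\star+v$ give
\[
  |\inner{b}{v}| \;\le\; \sigma\left(\norm{v}^2+\norm{e}^2-\inner{v}{e}\right).
\]
If $\sigma=0$, then $b=0$. Otherwise, set $\lambda:=(1+\sigma)/(2\sigma)\ge1$ and
take $v=\pm\lambda b$, with the sign for which
$\inner{v}{e}=\lambda\,|\inner{b}{e}|\ge\inner{b}{e}$. Since
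$4\sigma(\lambda-\sigma\lambda^2)=1-\sigma^2$, we obtain
\[
  (1-\sigma^2)\norm{b}^2
  \;\le\; 4\sigma^2\left(\norm{e}^2-\inner{b}{e}\right)
  \;=\; \sigma^2\left(\norm{s}^2-\norm{b}^2\right).
\]
In both cases, $\norm{b}\le\sigma\norm{s}$. The rest is the usual argument. With
$w:=u(x)-x^\star$, equation~\eqref{eq.shadow} reads $\dot s=-s+(2w-b)$, and
\eqref{eq.firm} is equivalent to $\norm{2w-b}\le\norm{b}$. Hence
$\ddt\norm{s}^2\le-2(1-\sigma)\norm{s}^2$, as required.

\end{document}
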